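\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage{enumitem}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\theoremstyle{definition}
\newtheorem{ex}{Example}

\newcommand{\mm}{\mathcal M}
\newcommand{\eu}{\mathrm e}
\newcommand{\E}{\mathbb E}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\head}[1]{\medskip\noindent{\bf #1}}

\title{Anti-Malware Sandbox Games Without Transparency}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A sandbox is transparent if it cannot be told apart from the machine it protects. The sandbox game of Sikdar et al.\ (AAMAS 2022) grants anti-malware (AM) such sandboxes, although they are widely regarded as unattainable. We determine when AM can do without them. Each machine can emulate only some environments, possibly excluding its own, and we assume that sandboxes can be nested. Malware (M) senses its environment exactly and, as in the original game, keeps no state between runs.

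Call a set of machine types a \emph{blind spot} if no member can emulate any member, and let $\alpha$ be the largest fraction of machines in a blind spot. When every machine is defended with $k$ sandbox runs, a transparent AM loses a fraction $v_k=k^k/(k+1)^{k+1}$ of them. We prove that, for fixed $k$, the optimal loss without transparency tends to $v_k$ if and only if $\alpha$ tends to $0$. For $k\alpha\le1$, a polynomial-time strategy loses $v_k+O((\alpha^2/k)^{1/3})$, which is tight in the worst case in both $\alpha$ and $k$. We give corresponding results for partly defended populations and for noisy emulators. For general type-independent payoffs, with fixed numbers of runs and behaviors, the cost of losing transparency is $O(1/\log(1/\alpha))$, and this is tight with three behaviors.
\end{abstract}

\section{Introduction}
An anti-malware program (AM) that does not recognize a file can run it in a \emph{sandbox} and watch what it does. Malware (M) answers by inspecting its surroundings and hiding when they look artificial. The standard remedy is \emph{transparency}: the sandbox should be indistinguishable from the real machine~\cite{ether}. Garfinkel et al.~\cite{garfinkel} argued that this goal is out of reach, in part because a sandbox consumes resources of its host and changes its timing. Measurements continue to find new differences between sandboxes and real machines~\cite{spotless,sui}.

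Sikdar et al.~\cite{sikdar} modeled this contest as a game in which AM commits to a way of generating sandboxes and M then decides in which environments to attack. They proved that an AM defending every machine loses a quarter of them in equilibrium. Two strategies achieve this: emulate the host, or draw the sandbox from the population of real machines. Both require that a machine can reproduce its own environment, and limits on generating sandboxes were left for future work.

These guarantees do not survive even a slight limit. Suppose that a sandbox must be a little slower than its host, and that AM emulates each host as closely as it can. By attacking on alternate speeds, M takes half of the machines, however small the slowdown is and however often AM repeats the test (Example~\ref{ex:ladder}). This leads to the following question:

\medskip
\emph{Can sandboxing be as effective without transparency as with it, and how should AM choose its sandboxes?}

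\subsection{Our Contributions}
We add to the game an \emph{emulation relation}, which says what sandboxes each type of machine can host. We assume that it is transitive, that is, a sandbox inside a sandbox is again a sandbox. We also allow $k$ sandbox runs. As in~\cite{sikdar}, M knows AM's strategy, sees only its current environment, keeps no state between runs, and is caught whenever it attacks in a sandbox.

M has two obvious strategies. It can ignore the environment and attack with probability $1/(k+1)$. This infects a fraction
\[
v_k=\frac{k^k}{(k+1)^{k+1}}
\]
of the defended machines, and it is optimal against transparent sandboxes. Alternatively, it can attack exactly on a \emph{blind spot}, a set of types in which no member can emulate any member. The heaviest blind spot gives M a fraction $\alpha$ of the defended machines. Our main result is that AM can hold M close to the better of these two payoffs.

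\begin{itemize}[leftmargin=*]
\item When every machine is defended and $k$ is fixed, AM's optimal loss $V_k$ tends to $v_k$ if and only if $\alpha\to0$. A polynomial-time strategy loses at most $4\max\{v_k,\alpha\}$, and the factor tends to $1$ when $k\alpha\to0$ or $k\alpha\to\infty$. For $k\alpha\le1$ it loses at most $v_k+9(\alpha^2/k)^{1/3}$ (Theorem~\ref{thm:main}).

\item For $k\alpha\le 1$, the term $(\alpha^2/k)^{1/3}$ is optimal in the worst case up to an absolute constant, even if AM correlates its runs (Theorem~\ref{thm:tight}). It is also the exact order in natural models of timing overhead and of sandbox artifacts (Example~\ref{ex:natural}).

\item When the same fraction $D$ of each type is defended, there is a threshold at $D=1/(1+v_{k-1})$, where $v_0=1$. For fixed $k$ and fixed $D$ below it, the equilibrium loss is $O(\alpha)$. Above it, the loss is bounded away from zero even with transparency (Theorem~\ref{thm:partial}).

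\item Suppose AM has only a noisy black-box emulator, which moves the population of defended machines by at most $\theta\le1/k$ in Hellinger distance. Nesting it a random number of times gives loss at most $v_k+9(\theta^2/k)^{1/3}$. AM needs to know only $\theta$, and the rate is optimal in the worst case (Theorem~\ref{thm:noisy}).

\item Suppose M has a finite set $B$ of behaviors, and the damage is any $[0,1]$-valued function of its behaviors on the host and in the sandboxes. One strategy comes within $O(k|B|/\log(1/\alpha))$ of the transparent value in all of these games at once. The logarithmic rate cannot be improved when $|B|=3$ (Theorem~\ref{thm:general}).
\end{itemize}

Our strategies deliberately use sandboxes that are less faithful than they could be. We split the population into chains, and each host samples from a moving average of the environments below it. M can beat this strategy on any one host, but a potential function shows that these gains nearly cancel along the chain.

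\section{Related Work}
\noindent{\bf Anti-analysis.}
Bulazel and Yener~\cite{bulazel} survey sandbox evasion. Dinaburg et al.~\cite{ether} formalize transparent analysis, and Blackthorne et al.~\cite{blackthorne} formalize malware that is sensitive to its environment. Ahmadi et al.~\cite{mimosa} combine imperfect sandbox configurations so as to cover the checks made by a corpus of malware. In our setting M is written after AM commits, and it may use any function of the environment.

\head{Game Theory.}
The model of Sikdar et al.~\cite{sikdar} is the case of ours with one run and unrestricted emulation. MacQueen et al.~\cite{macqueen} study randomization over detection tools. Agents that cannot tell a test from deployment also appear in work on simulation and AI oversight~\cite{kovarik,chen,tewolde}, and Aonzo et al.~\cite{aonzo} discuss the parallel with malware. We know of no earlier characterization of what AM can achieve when its sandboxes are limited by their host.

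\head{Directed Cuts and Prediction.}
With one run, AM's strategy is a weighted digraph and M's best response under full coverage is a maximum directed cut. Alon et al.~\cite{alon} constructed acyclic digraphs in which no directed cut has more than a $1/4+o(1)$ fraction of the arcs. This is the closest precursor of our upper bound. For weighted acyclic digraphs whose longest path has $T$ vertices, Ai et al.~\cite{ai} place the least possible fraction between $1/4+\Omega(T^{-2/3})$ and $1/4+O(T^{-1/2})$. The case $k=1$ of our Lemma~\ref{lem:ladder} meets their lower bound. The random blocks in Theorem~\ref{thm:tight} extend the lower-bound idea of~\cite{alon,ai} to several runs. The random choice of scale in Theorem~\ref{thm:general} is borrowed from selective prediction~\cite{drucker,qiao}, where logarithmic rates also arise.

\section{Modeling the Sandbox Game Without Transparency}
\noindent{\bf Real World Settings.}
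There is a finite set $\mm$ of environment types. A fraction $e_r$ of all machines have type $r$, and a fraction $d_r\le e_r$ have type $r$ and are defended. We write $D=\sum_r d_r>0$ and $p_r=d_r/D$, so that $p$ is the distribution of a defended host.

\head{Emulation.}
We write $r\to m$ if a machine of type $r$ can host a sandbox that presents environment $m$. The relation is \emph{transitive}, except in Example~\ref{ex:nontransitive}. It need not be reflexive, and we call it \emph{transparent} if it is. There is a special type $\bot$ with $e_\bot=0$, which every type can emulate and which emulates only itself. M loses nothing by hiding in $\bot$, so this type stands for skipping a run.

\head{Strategy Spaces.}
Fix $k\ge1$. A strategy $\pi$ of AM gives, for each type $r$, a distribution $\pi^r$ over tuples $(m_1,\dots,m_k)$ with $r\to m_i$ for all $i$. A strategy of M is a vector $\rho\in[0,1]^{\mm}$. Whenever M is run in environment $m$, real or emulated, it attacks with probability $\rho_m$ and hides with probability $h_m=1-\rho_m$, independently of other runs.

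\head{Utility Functions.}
A defended host is infected if M hides in all $k$ sandboxes and then attacks the host. AM's \emph{loss} is
\[
L(\pi,\rho)=\sum_r p_r\,\rho_r\;\E_{(m_1,\dots,m_k)\sim\pi^r}\Big[\prod_{i=1}^k h_{m_i}\Big].
\]
The utilities are $u_{\rm AM}=D(1-L)$ and $u_{\rm M}=DL+\sum_r(e_r-d_r)\rho_r$.

\head{Solution Concept.}
In a subgame perfect equilibrium (SPNE), AM commits to $\pi$ and M best responds. When $D=1$ the game is constant-sum, and the SPNE loss is
\[
V_k=\min_\pi\max_\rho L(\pi,\rho).
\]
Note that $v_k=\max_{x\in[0,1]}x(1-x)^k$, which also gives $v_0=1$. A constant $\rho$ shows that $V_k\ge v_k$. If emulation is transparent, then running $k$ copies of the host gives $V_k=v_k$. For $k\ge1$ we have
\begin{equation}\label{eq:vk}
\tfrac14\le kv_k\le\tfrac1\eu,\qquad \tfrac1\eu\le(k+1)v_k\le\tfrac12 ,
\end{equation}
where $\eu$ is Euler's number.

\head{Blind Spots.}
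A set $S\subseteq\mm$ is a \emph{blind spot} if there are no $r,m\in S$, equal or not, with $r\to m$. We write $\alpha$ for the maximum of $p(S)$ over blind spots.

\head{Ladders.}
The \emph{ladder} of length $T$ has types $0=\bot,1,\dots,T$, and a type $t\ge1$ emulates exactly the types $s<t$. The \emph{uniform ladder} has $p_t=1/T$ for $t\ge1$, so $\alpha=1/T$.

\section{SPNE Loss When Every Machine Is Defended}\label{sec:full}
In this section $D=1$. We first show that the natural adaptations of the strategies in~\cite{sikdar} fail, even when blind spots are tiny.

\begin{ex}\label{ex:ladder}
Consider the uniform ladder, and think of $t$ as the speed of a machine.

If host $t$ uses the closest type $t-1$ in every run, then M attacks on the odd types and the loss is at least $1/2$. If it uses the $k$ closest types, then M attacks on the types $t\equiv1\pmod{k+1}$, and the loss is at least $1/(k+1)\ge2v_k$.

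Now let $k=1$, and let host $t\ge2$ sample from the part of the population that it can emulate. If M attacks on the types above $s=\lfloor T/\eu\rfloor$, the loss is $\frac1T\sum_{t=s+1}^T\frac{s}{t-1}$. This tends to $1/\eu>1/4$.\hfill$\blacksquare$
\end{ex}

\begin{thm}\label{thm:main}
When every machine is defended and emulation is transitive, for every $k\ge1$,
\[
\max\big\{\alpha,\ v_k\exp(\alpha^2)\big\}\ \le\ V_k\ \le\ \min\Big\{v_k+6\Big(\frac{\alpha^2}{k}\Big)^{1/3}+3\alpha,\ \ \alpha+\frac1{k+1}\Big\}.
\]
Algorithm~\ref{alg:main} finds, in polynomial time, a strategy that meets the upper bound against every $\rho$.
\end{thm}

In particular, for fixed $k$ we have $V_k\to v_k$ if and only if $\alpha\to0$. If $k\alpha\le1$, the first upper bound is at most $v_k+9(\alpha^2/k)^{1/3}\le v_k(1+36(k\alpha)^{2/3})$. The second is at most $4\max\{v_k,\alpha\}$ by~\eqref{eq:vk}, and it is $(1+o(1))\alpha$ when $k\alpha\to\infty$.

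The proof has three steps. We prove an inequality for one host, sum it along a ladder, and decompose an arbitrary setting into ladders. The potential function is
\[
\Phi(a)=\frac{a^{k+1}-kv_k}{k+1},\qquad a\in[0,1].
\]
It is convex, and its range is an interval of length $1/(k+1)$ that contains $0$.

\begin{lem}\label{lem:step}
Let $a,h\in[0,1]$, $N>0$ and $A=(Na+h)/(N+1)$. Then
\begin{align}
(1-h)a^k&\le\Big(1+\frac1N\Big)^k\Big[A^k(1-A)+N\big(\Phi(a)-\Phi(A)\big)\Big],\label{eq:step}\\
A^k(1-A)&\le v_k-\frac k2\,\Phi(A)^2.\label{eq:concave}
\end{align}
\end{lem}
\begin{proof}
By convexity, $N(\Phi(a)-\Phi(A))\ge NA^k(a-A)=A^k(A-h)$. So the bracket in~\eqref{eq:step} is at least $A^k(1-h)$. Since $a\le(1+1/N)A$, inequality~\eqref{eq:step} follows.

For~\eqref{eq:concave}, let $F(u)=u^{k/(k+1)}-u$. Then $F(kv_k)=v_k$, $F'(kv_k)=0$, and $F''\le-k/(k+1)^2$ on $(0,1]$. Hence $F(u)\le v_k-\frac{k}{2(k+1)^2}(u-kv_k)^2$ on $[0,1]$. Take $u=A^{k+1}$.
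\end{proof}

On a ladder, the \emph{averaging rule} with parameters $N_1,\dots,N_T>0$ is defined by
\[
\mu_1=\delta_\bot,\qquad \mu_{t+1}=\frac{N_t\mu_t+\delta_t}{N_t+1}\quad(1\le t\le T),
\]
where $\delta_m$ is the point mass at $m$. Host $t$ draws its $k$ sandboxes independently from $\mu_t$, which is supported on types below $t$. In the \emph{nearest rule}, host $t$ uses the types $t-1,\dots,t-k$, with $\bot$ in place of any index below $1$. For a given rule and a given $\rho$, let $\Lambda$ be the sum over $t=1,\dots,T$ of the probability that host $t$ is infected.

\begin{lem}\label{lem:ladder}
On the ladder of length $T$, the following hold for every $\rho$.
\begin{enumerate}[label=(\alph*)]
\item Let $j_t=\min\{t,T+1-t\}$ and $N_t=k^{1/3}(k-1+j_t)^{2/3}$. The averaging rule has
\[
\Lambda\le Tv_k+6(T/k)^{1/3}+3.
\]
\item The nearest rule has $\Lambda\le T/(k+1)+1$.
\end{enumerate}
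\end{lem}
\begin{proof}
(a) Let $a_t=\sum_m\mu_t(m)h_m$. Host $t$ is infected with probability $(1-h_t)a_t^k$, and $a_{t+1}=(N_ta_t+h_t)/(N_t+1)$. Put $y_t=\Phi(a_t)$, $w_t=(1+1/N_t)^k$ and $c_t=w_tN_t$. Since $w_t\ge1$, Lemma~\ref{lem:step} gives
\[
(1-h_t)a_t^k\le w_tv_k-\frac k2y_{t+1}^2+c_t(y_t-y_{t+1}).
\]
We sum by parts and use $cy-\frac k2y^2\le c^2/(2k)$ to obtain
\begin{equation}\label{eq:parts}
\Lambda-Tv_k\le v_k\sum_{t=1}^T(w_t-1)+\frac1{2k}\sum_{t=1}^{T-1}(c_{t+1}-c_t)^2+(c_1y_1-c_Ty_{T+1}).
\end{equation}
We bound the three terms in turn, using $\sum_{j=1}^Tj^{-2/3}\le3T^{1/3}$.

Since $N_t\ge k$, we have $w_t-1\le\exp(k/N_t)-1\le2k/N_t$. Also $N_t\ge k^{1/3}j_t^{2/3}$, and $j_t$ takes each value at most twice. By~\eqref{eq:vk}, the first term is at most $\frac{12}{\eu}(T/k)^{1/3}$.

The derivative of $N(1+1/N)^k$ is $(1+1/N)^{k-1}(1-(k-1)/N)$, which lies in $[0,1]$ for $N\ge k$. Hence $|c_{t+1}-c_t|\le|N_{t+1}-N_t|$. A step between $j_t=j$ and $j_t=j+1$ changes $N_t$ by at most $\frac23(k/j)^{1/3}$, and there are at most two such steps for each $j$. So the second term is at most $\frac43(T/k)^{1/3}$.

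Finally, $c_1=c_T=k(1+1/k)^k\le3k$ and $y_1-y_{T+1}\le1/(k+1)$, so the third term is at most $3$. As $12/\eu+4/3<6$, part (a) follows.

(b) Split $\{1,\dots,T\}$ into $\lceil T/(k+1)\rceil$ intervals of size at most $k+1$. An interval $I$ contributes at most
\[
\sum_{t\in I}(1-h_t)\prod_{s\in I,\,s<t}h_s=1-\prod_{s\in I}h_s\le1.\qedhere
\]
\end{proof}

On the types with $r\not\to r$, emulation is a strict partial order, and its antichains are exactly the blind spots. We use the weighted form of Dilworth's theorem~\cite{dilworth}; see~\cite[Chapter~14]{schrijver}. It states that a finite partial order with weights $p_r\ge0$ has chains $C_j$ and numbers $x_j>0$ such that $\sum_{j:\,r\in C_j}x_j=p_r$ for every element $r$, and $\sum_jx_j$ is the maximum weight of an antichain. For rational weights these can be found in polynomial time by network flow. (Our running-time claims assume rational input, with the cube roots in Lemma~\ref{lem:ladder} evaluated to any desired precision.)

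\begin{algorithm}[ht]
\caption{Sandboxing without transparency.}\label{alg:main}
\begin{algorithmic}[1]
\State {\bf Input:} The distribution $p$, the emulation relation, and a rule for ladders.
\State Compute Dilworth chains $C_j$ and weights $x_j$ for the types with $r\not\to r$.
\For{a defended host of type $r$}
\If{$r\to r$}
\State Run $k$ sandboxes of type $r$.
\Else
\State Choose a chain $C_j\ni r$ with probability $x_j/p_r$.
\State View $C_j\cup\{\bot\}$ as a ladder, and follow the rule at the position of $r$.
\EndIf
\EndFor
\end{algorithmic}
\end{algorithm}

Let $T_j=|C_j|$, and let $\Lambda_j$ be the value of $\Lambda$ on chain $C_j$. The strategy of Algorithm~\ref{alg:main} satisfies
\begin{equation}\label{eq:chains}
L=\sum_{r:\,r\to r}p_r\rho_rh_r^k+\sum_jx_j\Lambda_j,\qquad
\sum_{r:\,r\to r}p_r+\sum_jx_jT_j=1,\qquad \sum_jx_j=\alpha.
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
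We have $\rho_rh_r^k\le v_k$. With the averaging rule, Lemma~\ref{lem:ladder}(a) and~\eqref{eq:chains} give
\[
L\le v_k+6k^{-1/3}\sum_jx_jT_j^{1/3}+3\alpha .
\]
By H\"older's inequality, $\sum_jx_jT_j^{1/3}\le(\sum_jx_j)^{2/3}(\sum_jx_jT_j)^{1/3}\le\alpha^{2/3}$. With the nearest rule, Lemma~\ref{lem:ladder}(b) and $v_k\le1/(k+1)$ give $L\le\alpha+1/(k+1)$. AM uses the rule with the smaller bound.

For the lower bounds, fix $\pi$ and a blind spot $S$ with $p(S)=\alpha$. Attacking exactly on $S$ infects every host in $S$, so $V_k\ge\alpha$.

Next, let $q$ be the distribution of the sandbox in a uniformly random run on a host drawn from $p$. Let $U$ consist of $S$ and all types that emulate some member of $S$. If $r\to m$ and $m\in U$, then by transitivity $r$ emulates a member of $S$, so $r\in U\setminus S$. Therefore $q(U)\le p(U)-\alpha$.

Put $\nu=(p+kq)/(k+1)$. Let $\rho_m=p_m/(p_m+kq_m)$, and $\rho_m=0$ if the denominator vanishes. This is the posterior probability that the run is real, as in the optimal discriminator of~\cite{gan}. By Jensen's inequality,
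\[
\ln L\ge\sum_mp_m\ln\rho_m+k\sum_mq_m\ln h_m=\ln v_k+\KL(p\|\nu)+k\,\KL(q\|\nu).
\]
We have $p(U)-\nu(U)\ge k\alpha/(k+1)$ and $\nu(U)-q(U)\ge\alpha/(k+1)$. By Pinsker's inequality, the last two terms sum to at least $2\alpha^2k/(k+1)\ge\alpha^2$.
\end{proof}

We now show that the two-thirds power is necessary.

\begin{thm}\label{thm:tight}
Let every machine be defended. Suppose that the types with $p_r>0$ have integer levels $\lambda(r)$ such that $r\to m$ implies $\lambda(m)<\lambda(r)$ among these types. If at least half of the machines lie on $T$ consecutive levels, where $T\ge k$, then
\[
V_k\ge v_k+2^{-13}(kT^2)^{-1/3}.
\]
\end{thm}
\begin{proof}
Let $\ell=\lceil(T/k)^{1/3}/4\rceil$, so that $\ell\le(T/k)^{1/3}$. Put $s_0=64\ell^2$, $W=(k+1)s_0$ and $\beta=1/(16s_0)$. Since $\ell W\ge T$, we can cover the given levels by $\ell$ consecutive blocks of $W$ levels, numbered from the bottom.

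M draws a random set $X$ of levels by the following independent choices. In block $j$ it takes a uniformly random subset of size $s_0-\ell-1+j$. It takes each level above the blocks with probability $s_0/W=1/(k+1)$, and each level below them with probability $(s_0-\ell-1)/W$. It attacks on the types with $p_m>0$ and $\lambda(m)\in X$, and hides elsewhere.

We need one estimate. Let $s_0-\ell-1\le s\le s_0$ and $\eta=1-s/s_0$. Then $\eta^2\le(2\ell/s_0)^2=\beta$, so
\begin{equation}\label{eq:near}
\frac sW\Big(1-\frac sW\Big)^k=v_k(1-\eta)\Big(1+\frac\eta k\Big)^k\ge v_k(1-\eta^2)\ge v_k(1-\beta).
\end{equation}

Fix a host on level $t$ and any tuple of sandboxes that it can run. The sandboxes with $p_m>0$ occupy at most $k$ distinct levels $t_1,t_2,\dots$, all below $t$. The host is infected if $t\in X$ and no $t_i$ is in $X$. Call the probability of this event $P$, and reveal the levels $t,t_1,t_2,\dots$ in order.

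If $t$ is below the blocks, then $P\ge v_k(1-\beta)$ by~\eqref{eq:near}. If $t$ is above the blocks, then each $t_i$ is in $X$ with conditional probability at most $\max\{\frac1{k+1},\frac{s_0-1}{W-k}\}=\frac1{k+1}$, so $P\ge v_k$.

Now let $t$ lie in a block from which $s$ levels are taken. Given that $t\in X$ and $t_1,\dots,t_{i-1}\notin X$, the level $t_i$ is in $X$ with probability at most $(s-1)/(W-i)$. This holds whether $t_i$ is in the same block, in a lower block, or below all blocks. Hence
\[
P\ge\frac sW\prod_{i=1}^k\Big(1-\frac{s-1}{W-i}\Big)
=\frac sW\Big(1-\frac sW\Big)^k\prod_{i=1}^k\Big(1+\frac{W-is}{(W-i)(W-s)}\Big).
\]
Since $s\le W/(k+1)$, the last product is at least
\[
1+\sum_{i=1}^k\frac1W\Big(1-\frac i{k+1}\Big)=1+\frac k{2W}\ge1+4\beta .
\]
So $P\ge v_k(1-\beta)(1+4\beta)$ in this case.

At least half of the hosts lie in the blocks. Against any $\pi$, the expected loss is therefore at least $v_k(1-\beta)(1+2\beta)\ge v_k(1+\beta/2)$, and some $X$ attains this. Finally, $\beta/2\ge2^{-11}(k/T)^{2/3}$ and $v_k\ge1/(4k)$.
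\end{proof}

For $0<\alpha\le1/k$, apply Theorem~\ref{thm:tight} to the uniform ladder of length $\lceil1/\alpha\rceil$. Together with Theorem~\ref{thm:main}, this shows that among settings whose blind spots weigh at most $\alpha$,
\[
\sup\,(V_k-v_k)=\Theta\big((\alpha^2/k)^{1/3}\big),
\]
with absolute constants.

\begin{ex}\label{ex:natural}
{\em Timing overhead.} Let each type have a log-speed $z_r$, and let $r\to m$ when $z_m\le z_r-\delta$. Suppose that, for a constant $C$, every interval of length $\delta$ holds at most a fraction $C\delta$ of the machines, and some interval of length $C$ holds half of them. Then $\alpha\le C\delta$, and the levels $\lfloor z_r/\delta\rfloor$ satisfy Theorem~\ref{thm:tight}. For $k\delta\le1$ we get $V_k-v_k=\Theta((\delta^2/k)^{1/3})$, with constants depending only on $C$.

{\em Artifacts.} Let a real machine show a uniformly random subset of $n$ features. A sandbox shows all features of its host and at least one more, chosen by AM. Sperner's theorem on antichains of sets gives $\alpha=2^{-n}\binom n{\lfloor n/2\rfloor}\le n^{-1/2}$. With $\lambda(r)=-|r|$, half of the machines lie on $O(\sqrt n)$ levels by Chebyshev's inequality. For $k\le\sqrt n$ we get $V_k-v_k=\Theta((kn)^{-1/3})$.\hfill$\blacksquare$
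\end{ex}

\begin{ex}\label{ex:nontransitive}
Transitivity cannot be dropped. Let $p$ be uniform on $\{0,1\}^n$, and let $r\to m$ when $r$ and $m$ agree in at most $n^{2/3}$ coordinates. A blind spot and its antipodal image have equal weight and are at Hamming distance more than $n^{2/3}$. The bounded differences inequality, applied to the distance from the blind spot, gives $\alpha\le\exp(-n^{1/3}/2)$. However, M can pick a random coordinate and a random bit, and attack when that coordinate equals that bit. This shows $V_k\ge\frac12(1-kn^{-1/3})$.\hfill$\blacksquare$
\end{ex}

\section{SPNE Loss When Some Machines Are Undefended}
The strategies of Theorem~\ref{thm:main} bound the loss against every $\rho$, so their guarantees hold for every $D$. AM can do much better when hiding costs M enough undefended machines. With one run and unrestricted emulation, Sikdar et al.~\cite{sikdar} showed that the loss can be zero when $D\le1/2$. The next theorem gives a counterpart with $k$ runs and without transparency. Its positive part requires undefended machines of every defended type.

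\begin{thm}\label{thm:partial}
Let emulation be transitive, and let $0<\varepsilon\le1$.
\begin{enumerate}[label=(\alph*)]
\item If $e_r-d_r\ge(1+\varepsilon)v_{k-1}d_r$ for every $r$, then AM has a strategy against which every best response gives $L\le36\alpha/\varepsilon^2$.
\item If $1-D\le(1-\varepsilon)v_{k-1}D$, then against every strategy of AM, every best response gives $L\ge\varepsilon^2v_{k-1}/4$.
\end{enumerate}
\end{thm}
\begin{proof}
(a) Use Algorithm~\ref{alg:main} with the averaging rule and $N_t=N=3k/\varepsilon$. Then $(1+1/N)^k\le\exp(\varepsilon/3)\le1+\varepsilon/2$. On a ladder, define $a_t$ as in Lemma~\ref{lem:ladder}. Summing $a_{t+1}=h_t+N(a_t-a_{t+1})$ gives $\sum_ta_{t+1}\le\sum_th_t+N$. Now sum~\eqref{eq:step} over $t$, using $A^k(1-A)\le v_{k-1}A$ and $v_{k-1}\le1/k$:
\[
\Lambda\le\Big(1+\frac\varepsilon2\Big)\Big(v_{k-1}\sum_th_t+Nv_{k-1}+\frac N{k+1}\Big)
\le\Big(1+\frac\varepsilon2\Big)v_{k-1}\sum_th_t+\frac9\varepsilon .
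\]
Types that emulate themselves satisfy $\rho_rh_r^k\le v_{k-1}h_r$. With $H=\sum_rp_rh_r$, equation~\eqref{eq:chains} gives
\[
L\le(1+\varepsilon/2)v_{k-1}H+9\alpha/\varepsilon .
\]
Always attacking earns M at least $1-D$. So a best response has $DL\ge\sum_r(e_r-d_r)h_r$, and hence $L\ge(1+\varepsilon)v_{k-1}H$. Eliminating $H$ gives $\frac{\varepsilon}{2(1+\varepsilon)}L\le9\alpha/\varepsilon$, which proves (a).

(b) Hiding with a constant probability $h$ earns M the utility $D(1-h)h^k+(1-D)(1-h)$. A best response earns at most $DL+1-D$. Thus
\[
L\ge h\big[(1-h)h^{k-1}-(1-\varepsilon)v_{k-1}\big].
\]
For $k=1$, take $h=\varepsilon/2$ to get $\varepsilon^2/4$. For $k\ge2$, take $h=1-1/k$ to get at least $\varepsilon v_{k-1}/2$.
\end{proof}

\noindent{\bf Impact.}
When the same fraction $D$ of each type is defended, the two cases meet at $D=1/(1+v_{k-1})$. This threshold is $1/2$ for one run, $4/5$ for two and $27/31$ for three. Below it, the loss vanishes with $\alpha$, even if no machine can emulate itself.

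\section{Sandboxing With a Noisy Emulator}
Algorithm~\ref{alg:main} needs to know $p$ and to control which environment a sandbox presents. Suppose instead that AM has a single emulator, given by a stochastic matrix $K$ on $\mm$. When started in environment $r$, it presents environment $m$ with probability $K_{rm}$. Nesting it $j$ times, with fresh randomness, gives $K^j$.

We measure the emulator by the Hellinger distance between the population of hosts and the population of their sandboxes,
\[
d_H(p,pK)=\Big(\sum_m\big(\sqrt{p_m}-\sqrt{(pK)_m}\big)^2\Big)^{1/2}.
\]
This can be small even if no sandbox ever equals its host.

\begin{thm}\label{thm:noisy}
Let $0<\theta\le1/k$ and $N=(k/\theta^2)^{1/3}$. In each run, independently, let AM nest the emulator $j\ge1$ times with probability $\frac1{N+1}(\frac N{N+1})^{j-1}$. For all $p$ and $K$ with $d_H(p,pK)\le\theta$, and all $\rho$,
\[
L\le v_k+9(\theta^2/k)^{1/3}.
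\]
There are such $p$ and $K$ for which every strategy that builds its sandboxes by nesting the emulator has $L\ge v_k+2^{-15}(\theta^2/k)^{1/3}$ for some $\rho$.
\end{thm}
\begin{proof}
Let $a_r$ be the probability that M hides in one sandbox on host $r$. Put $A_r=(Na_r+h_r)/(N+1)$ and $y_r=\Phi(A_r)$. After each application of the emulator, AM stops with probability $1/(N+1)$ and otherwise starts afresh. Hence $a=KA$, and convexity gives $\Phi(a_r)\le(Ky)_r$. Write $q=pK$ and $\sigma^2=\sum_rp_ry_r^2$. Averaging Lemma~\ref{lem:step} over $p$ gives
\[
L\le\Big(1+\frac1N\Big)^k\Big[v_k-\frac k2\sigma^2+N\sum_m(q_m-p_m)y_m\Big].
\]
With $\Delta_m=\sqrt{q_m}-\sqrt{p_m}$ we have $q_m-p_m=2\sqrt{p_m}\Delta_m+\Delta_m^2$. By Cauchy--Schwarz and $y_m\le1/k$, the sum is at most $2\theta\sigma+\theta^2/k$. Also $2N\theta\sigma-\frac k2\sigma^2\le2N^2\theta^2/k$.

Let $x=(k\theta)^{2/3}\le1$. Then $k/N=N^2\theta^2=x$ and $N\ge1$. Using~\eqref{eq:vk},
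\[
L\le\exp(x)\Big(v_k+\frac{3x}k\Big)\le v_k+(\eu-1)xv_k+\frac{3\eu x}k\le v_k+\frac{9x}k .
\]
This is the upper bound.

For the lower bound, take the ladder of length $T=\lceil5/\theta\rceil$, so that $k\le T\le6/\theta$. Let $p_t=\frac2{T+1}\sin^2\frac{\pi t}{T+1}$, and let $K$ send $t$ to $\max\{t-1,0\}$. With $p_{T+1}=0$,
\[
d_H(p,pK)^2=\sum_{t=0}^T\big(\sqrt{p_{t+1}}-\sqrt{p_t}\big)^2\le\frac{2\pi^2}{(T+1)^2}\le\theta^2 .
\]
Every nesting strategy is a strategy on this ladder, so Theorem~\ref{thm:tight} gives the claim.
\end{proof}

\section{Sandbox Games With More Behaviors}
M may carry several payloads, and AM may harden a host according to what it saw in the sandboxes. To cover such games, let $B$ be a finite set of at least two behaviors. A strategy of M assigns a distribution $f_m$ on $B$ to each environment, and M samples from it independently in each run. The damage is $\phi(b_0,b_1,\dots,b_k)\in[0,1]$, where $b_0$ is the behavior on the host and $b_i$ is the behavior in the $i$-th sandbox. The function $\phi$ does not depend on the host's type, and we extend it multilinearly to distributions.

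Let $V_\phi$ be the minimum over AM's strategies of the maximum expected damage on a host drawn from $p$. Let $v_\phi=\max_g\phi(g,\dots,g)$, where $g$ ranges over distributions on $B$. As before, $V_\phi\ge v_\phi$, with equality under transparency.

\begin{thm}\label{thm:general}
Let emulation be transitive and $0<\alpha\le1/2$. AM has a strategy, independent of $B$ and $\phi$, whose expected damage against every strategy of M is at most
\[
v_\phi+\frac{4k|B|}{\lfloor\log_2(1/\alpha)\rfloor}.
\]
For every $k$ there is a $\phi$ with $|B|=3$ such that $V_\phi\ge v_\phi+1/(13\ln(4/\alpha))$ on every uniform ladder.
\end{thm}
\begin{proof}
Let $R=\lfloor\log_2(1/\alpha)\rfloor$. We use Algorithm~\ref{alg:main} with the following rule. Host $t$ picks $\gamma$ uniformly from $\{2^{-1},\dots,2^{-R}\}$. It then draws $k$ independent lags $J$ with $\Pr(J=j)=\gamma(1-\gamma)^{j-1}$ for $j\ge1$. For each lag it uses type $t-J$, or $\bot$ if $J\ge t$.

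Fix a ladder of length $T$ and a value of $\gamma$. Extend $f_1,\dots,f_T$ periodically, and put $g_t=\sum_{j\ge1}\gamma(1-\gamma)^{j-1}f_{t-j}$. Then
\begin{equation}\label{eq:rec}
g_{t+1}=(1-\gamma)g_t+\gamma f_t .
\end{equation}
Define $\psi(g)\in\mathbb R^B$ by $\psi(g)_b=\phi(b,g,\dots,g)$. Each coordinate satisfies $|\psi(g)_b-\psi(g')_b|\le\frac k2\|g-g'\|_1$. So $\psi$ is $(k|B|/2)$-Lipschitz in the Euclidean norm.

The periodic extension affects host $t$ only if some lag is at least $t$. These probabilities sum over $t$ to at most $k/\gamma$. By~\eqref{eq:rec} and $\psi(g)\cdot g\le v_\phi$, the total damage on the ladder is at most
\begin{equation}\label{eq:damage}
\frac k\gamma+\sum_{t=1}^T\psi(g_t)\cdot f_t\le\frac k\gamma+Tv_\phi+\frac1\gamma\sum_{t=1}^T\psi(g_t)\cdot(g_{t+1}-g_t).
\end{equation}

We bound the last sum by a discrete version of the classical $H^{1/2}$ estimate for the area enclosed by a loop. For a periodic vector sequence $z$ and $\omega^T=1$, let $\hat z(\omega)=T^{-1/2}\sum_{t=1}^Tz_t\omega^{-t}$, and put
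\[
\mathcal E(z)=\sum_\omega|1-\omega|\,\|\hat z(\omega)\|^2 .
\]
The binomial series gives $|1-\omega|=\sqrt{2-2\operatorname{Re}\omega}=\sum_{n\ge1}\kappa_n(1-(\operatorname{Re}\omega)^n)$ with all $\kappa_n\ge0$. If $Q$ is the transition matrix of simple random walk on the cycle, it follows that
\[
\mathcal E(z)=\frac12\sum_{n\ge1}\kappa_n\sum_{s,t}(Q^n)_{st}\|z_s-z_t\|^2 .
\]
Hence $\mathcal E(\psi\circ g)\le(k|B|/2)^2\mathcal E(g)$. By Parseval's identity and Cauchy--Schwarz,
\[
\sum_t\psi(g_t)\cdot(g_{t+1}-g_t)\le\sqrt{\mathcal E(\psi\circ g)\,\mathcal E(g)}\le\frac{k|B|}2\,\mathcal E(g).
\]

By~\eqref{eq:rec}, $(\omega-1+\gamma)\hat g(\omega)=\gamma\hat f(\omega)$. Writing $\xi=|1-\omega|$, we obtain
\[
\frac{\mathcal E(g)}\gamma=\sum_{\omega\ne1}\frac{\gamma\xi}{\gamma^2+(1-\gamma)\xi^2}\,\|\hat f(\omega)\|^2 .
\]
The fraction is at most $\min\{\xi/\gamma,2\gamma/\xi\}$, so its sum over the $R$ values of $\gamma$ is at most $6$. Moreover, $\sum_\omega\|\hat f(\omega)\|^2=\sum_t\|f_t\|^2\le T$. The average of~\eqref{eq:damage} over $\gamma$ is therefore at most $Tv_\phi+(3k|B|T+2k\,2^R)/R$.

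Types that emulate themselves suffer damage at most $v_\phi$. Summing over the chains as in~\eqref{eq:chains}, and using $2^R\alpha\le1$, we get expected damage at most $v_\phi+(3k|B|+2k)/R\le v_\phi+4k|B|/R$.

For the lower bound, $\pi$ denotes the usual constant. Let $B=\{0,1,2\}$ and
\[
\phi=\frac12+\frac1{\sqrt3}\sin\frac{2\pi(b_0-b_1)}3 .
\]
This is rock-paper-scissors between the host and the first sandbox, and $v_\phi=1/2$ by antisymmetry. On the uniform ladder, let M play $f_t(b)=\frac13(1+\cos(ut-2\pi b/3))$ for $0\le t\le T$, where $u$ is a parameter. The mean of $\exp(2\pi\mathrm ib/3)$ under $f_t$ is $\frac12\exp(\mathrm iut)$. So if the first sandbox is $n$ steps below the host, the expected damage is $\frac12+\sin(nu)/(4\sqrt3)$.

Draw $u$ from $[1/T,\pi]$ with density proportional to $\cot(u/2)$. The normalizing constant is $-2\ln\sin\frac1{2T}\le2\ln(4T)$. For $1\le n\le T$,
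\[
\sin(nu)\cot(u/2)=1+2\sum_{j=1}^{n-1}\cos(ju)+\cos(nu).
\]
This function is at most $2T$ and integrates to $\pi$ over $[0,\pi]$. Its integral over $[1/T,\pi]$ is thus at least $\pi-2$. Against any strategy of AM, some $u$ therefore gives damage at least
\[
\frac12+\frac{\pi-2}{8\sqrt3\,\ln(4T)}\ge\frac12+\frac1{13\ln(4T)}.\qedhere
\]
\end{proof}

\section{Guidelines for AM}
Within the model, our results suggest the following.
\begin{itemize}[leftmargin=*]
\item Judge an emulation technology by its heaviest blind spot. A sandbox may differ from its host, provided that it looks like other real machines. If every sandbox has an artifact that no real machine has, then $\alpha=1$ and no strategy helps.
\item When $k\alpha$ is small, randomize well beyond the unavoidable overhead. In the middle of a ladder of length $T$, the averaging rule reaches back about $(kT^2)^{1/3}$ steps, although one step is allowed.
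\item When every machine is defended and $k\alpha$ is large, the nearest rule is already close to optimal. Further runs gain little, and effort is better spent on reducing $\alpha$.
\item If the population is unknown but the emulator's aggregate distortion can be bounded, nest the emulator a geometrically distributed number of times.
\end{itemize}

\section{Conclusions and Future Work}
Against stateless malware, with every machine defended and a fixed number of runs, nestable sandboxes approach the performance of transparent ones exactly when blind spots are light. The worst-case gap has order $(\alpha^2/k)^{1/3}$ when M attacks or hides and $k\alpha\le1$. With three behaviors it can decay only logarithmically.

We have not optimized the constants, and we do not compute the exact equilibrium of each setting. For fixed $k$ the gap lies between the orders $\alpha^2$ and $\alpha^{2/3}$, and it would be useful to have a parameter that determines it in every setting. Our model also treats nesting as free and denies M any memory across runs. Charging for the depth of nesting, and allowing M to contact a server between runs, are natural next steps.

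\begin{thebibliography}{99}
\small
\bibitem{mimosa} M.~Ahmadi, K.~Leach, R.~Dougherty, S.~Forrest, and W.~Weimer. MIMOSA: Reducing malware analysis overhead with coverings. arXiv:2101.07328, 2021.
\bibitem{ai} J.~Ai, S.~Gerke, G.~Gutin, A.~Yeo, and Y.~Zhou. Bounds on maximum weight directed cut. arXiv:2304.10202, 2023.
\bibitem{alon} N.~Alon, B.~Bollob\'as, A.~Gy\'arf\'as, J.~Lehel, and A.~Scott. Maximum directed cuts in acyclic digraphs. \emph{Journal of Graph Theory} 55(1), 2007.
\bibitem{aonzo} S.~Aonzo, M.~Sahin, A.~Francillon, and D.~Perito. Evasive intelligence: Lessons from malware analysis for evaluating AI agents. arXiv:2603.15457, 2026.
\bibitem{blackthorne} J.~Blackthorne, B.~Kaiser, and B.~Yener. A formal framework for environmentally sensitive malware. In \emph{RAID}, 2016.
\bibitem{bulazel} A.~Bulazel and B.~Yener. A survey on automated dynamic malware analysis evasion and counter-evasion: PC, mobile, and web. In \emph{ROOTS}, 2017.
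\bibitem{chen} E.~O. Chen, A.~Ghersengorin, and S.~Petersen. Imperfect recall and AI delegation. Working paper, 2024.
\bibitem{dilworth} R.~P. Dilworth. A decomposition theorem for partially ordered sets. \emph{Annals of Mathematics} 51(1), 1950.
\bibitem{ether} A.~Dinaburg, P.~Royal, M.~Sharif, and W.~Lee. Ether: Malware analysis via hardware virtualization extensions. In \emph{CCS}, 2008.
\bibitem{drucker} A.~Drucker. High-confidence predictions under adversarial uncertainty. \emph{ACM Transactions on Computation Theory} 5(3), 2013.
\bibitem{garfinkel} T.~Garfinkel, K.~Adams, A.~Warfield, and J.~Franklin. Compatibility is not transparency: VMM detection myths and realities. In \emph{HotOS}, 2007.
\bibitem{gan} I.~Goodfellow et al. Generative adversarial nets. In \emph{NIPS}, 2014.
\bibitem{kovarik} V.~Kova\v r\'ik, C.~Oesterheld, and V.~Conitzer. Game theory with simulation of other players. In \emph{IJCAI}, 2023.
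\bibitem{macqueen} R.~MacQueen, N.~Bombardieri, J.~R. Wright, and K.~Ali. Game-theoretic malware detection. arXiv:2012.00817, 2020.
\bibitem{spotless} N.~Miramirkhani, M.~P. Appini, N.~Nikiforakis, and M.~Polychronakis. Spotless sandboxes: Evading malware analysis systems using wear-and-tear artifacts. In \emph{IEEE Symposium on Security and Privacy}, 2017.
\bibitem{qiao} M.~Qiao and G.~Valiant. A theory of selective prediction. In \emph{COLT}, 2019.
\bibitem{schrijver} A.~Schrijver. \emph{Combinatorial Optimization: Polyhedra and Efficiency}. Springer, 2003.
\bibitem{sikdar} S.~Sikdar, S.~Ruan, Q.~Han, P.~Pitimanaaree, J.~Blackthorne, B.~Yener, and L.~Xia. Anti-malware sandbox games. In \emph{AAMAS}, 2022. arXiv:2202.13520.
\bibitem{sui} Z.~Sui et al. A measurement study of AI-environment realism gaps in malware-analysis sandboxes. arXiv:2607.14434, 2026.
\bibitem{tewolde} E.~Tewolde, B.~H. Zhang, I.~Anagnostides, T.~Sandholm, and V.~Conitzer. Decision making under imperfect recall: Algorithms and benchmarks. arXiv:2602.15252, 2026.
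\end{thebibliography}

\end{document}
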